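\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Ac{\mathcal{A}}
\def\Fc{\mathcal{F}}
\def\Mc{\mathcal{M}}
\def\Nc{\mathcal{N}}
\def\Pc{\mathcal{P}}
\def\Sc{\mathcal{S}}
\def\eps{\varepsilon}
\def\trans{^{\top}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\one{\mathbf{1}}

\begin{document}

\title{Robust Markowitz portfolio selection under ambiguous lead-lag:\\ a sharp gross exposure threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
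We solve a continuous-time mean-variance problem in which the law of each asset is known but the lead-lag relations between assets are not. Trading is frictionless, each asset follows a known Black-Scholes model, and the instantaneous correlation lies in a compact convex set of positive definite matrices. Within periods of length $\delta$, any arbitrage-free dependence is allowed. An optimal strategy and a worst-case prior are obtained from a multi-marginal transport problem. The guaranteed risk premium is strictly below the one found by Ismail and Pham without lead-lag, unless their portfolio holds a single asset. We bound it on both sides in terms of Markowitz problems with explicit gross exposure constraints. In particular, consider the markets, of any dimension, with bounded risk premium and whose Markowitz portfolio has gross exposure at most $K_\delta$. The loss vanishes in all of them as $\delta\to0$ if and only if $\limsup 8K_\delta^2\delta\log(1/\delta)\le1$. When $K_\delta^2\delta\log(1/\delta)\to0$, an explicit strategy also recovers the robust efficient frontier in the limit. By contrast, for every $\delta>0$, the classical linear feedback rules guarantee no better Sharpe ratio than trading the best single asset.
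\end{abstract}

\section{Introduction}

The gain from diversification in the theory of Markowitz \cite{mar52} is determined by the dependence between assets. In continuous time, with drift $b$ and covariance matrix $\Sigma$, the best Sharpe ratio over a horizon $T$ is $\sqrt{e^{RT}-1}$, where $R=b\trans\Sigma^{-1}b$ is the (square) risk premium \cite{zholi00}. Dependence is hard to measure. Some prices react to news before others, and the measured correlation changes with the sampling frequency \cite{epp79,hry13}.

Ismail and Pham \cite{ip} cite asynchronous data and lead-lag as reasons to treat correlation as ambiguous. They let the instantaneous covariance move freely in a given set, and prove a separation principle: one minimizes the risk premium over this set, obtaining a value $R^*$, and then invests as in the corresponding Black-Scholes model. Pham, Wei and Zhou \cite{pwz} extended the principle to ambiguous drifts, and expected utility is treated in \cite{fpw}. However, there is no lead-lag under the priors of \cite{ip}. Centered returns are martingales in the joint filtration, so no asset helps to predict the return of another.

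Arbitrary dependence between known marginal laws has been studied in one-period portfolio problems, where it often leads to concentration in one asset \cite{pp18,ll26}. In continuous time, the pure delay model of \cite{hry13} is not a semimartingale, and it is free of arbitrage under trading frictions \cite{hk17}. Another line of work controls estimation error by limiting short sales or the gross exposure, that is, the $\ell^1$ norm of the portfolio \cite{jagma03,fzy12}. We do not know of an earlier solution of a continuous-time portfolio problem in which the lead-lag structure itself is ambiguous.

In this paper, each asset follows a known Black-Scholes model, and the instantaneous correlation is ambiguous in a compact convex set, as in \cite{ip}. Time is divided into periods of length $\delta$. Within a period, the assets may lead and lag each other in any way that admits an equivalent martingale measure. The investor trades continuously and without frictions. No bound is placed on the drift in the joint filtration, and the constraints bear on marginal laws, so the pointwise saddle-point arguments of \cite{ip,pwz} do not apply. We obtain three results.

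\begin{itemize}
\item[(i)] The robust mean-variance problem has a saddle point. Its value is the Black-Scholes one, with a risk premium $R_\delta$ given by a transport problem (Theorem \ref{thmMV}). We have $R_\delta<R^*$ as soon as the portfolio $w^*$ of \cite{ip} holds two assets (Proposition \ref{strict}).

\item[(ii)] Lead-lag ambiguity acts as a gross exposure constraint. Let $R(K)$ be the robust Markowitz premium without lead-lag when the gross exposure, in volatility units, is at most $K$. For $d$ assets whose instantaneous Sharpe ratios are at most $\bar\beta$ in absolute value,
\[
R\Big(\frac1{\sqrt{8\delta\log(1/\delta)}}\Big)-o(1)\;\le\;R_\delta\;\le\;R\Big(\bar\beta+\sqrt{\frac{\log d}{2\delta}}\Big).
\]
The error tends to zero with $\delta$, uniformly over markets with bounded $R^*$ (Theorem \ref{thmK}). The constants $8$ and $2$ are both optimal. This gives the exact level of gross exposure up to which the value of \cite{ip} survives short lags in all such markets (Corollary \ref{threshold}). For a fixed lag, the premium of $d$ identical and instantaneously uncorrelated assets grows like $\sqrt{\log d}$ instead of $d$.

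\item[(iii)] If $R^*$ is bounded, $\delta\to0$ and $\|w^*\|_1^2\delta\log(1/\delta)\to0$, an explicit strategy recovers in the limit the robust efficient frontier of \cite{ip}, on which mean and variance are guaranteed separately. This remains true for lags that straddle the periods, and the order of the condition is sharp (Theorem \ref{thmF}). For fixed $\delta$, and at the critical order, we only bound this frontier.
\end{itemize}

Two ideas are borrowed from other fields. The first is that additively separable objectives are insensitive to dependence. It underlies the duality for marginal problems \cite{kel84} and was used in robust screening by Carroll \cite{car17}. Here it is applied to the squared distance between wealth and its target. The second is that a statistical hypothesis can be insured by a strategy that gains when the hypothesis fails, as in Shafer and Vovk \cite{sv01}.

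One may ask whether a short lag could simply be ignored. We show that, for every $\delta>0$, a linear feedback rule of the type found in \cite{zholi00,ip} guarantees no better Sharpe ratio than trading the best single asset. With four identical and instantaneously uncorrelated assets, the strategy of \cite{ip} loses money on average under one of our priors.

Section 2 describes the priors. Section 3 solves the robust mean-variance problem. Section 4 proves the gross exposure bounds and computes two examples. Section 5 concerns the efficient frontier, and Section 6 the investor who ignores lead-lag. Two facts on martingale laws are collected in the Appendix.

\section{Problem formulation}

The market has a riskless asset with price one and $d$ risky assets, traded on $[0,T]$. Let $Y$ be the canonical process on the space of continuous $\R^d$-valued paths starting at zero, with natural filtration $(\Fc_t)$. Prices satisfy
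\[
dS^i_t=\sigma_iS^i_t\,dY^i_t,\qquad i=1,\dots,d.
\]
The volatilities $\sigma_i>0$ and the drifts $b_i$ are known. We put $\beta_i=b_i/\sigma_i$ and $\bar\beta=\max_i|\beta_i|$, and assume $\bar\beta>0$.

Let $\Gamma$ be a nonempty compact convex set of positive definite correlation matrices. A \emph{market} is a triple $(d,\beta,\Gamma)$. We denote by $\Mc$ the set of laws under which $Y$ is a martingale with $d\langle Y\rangle_t/dt\in\Gamma$. It is standard that $\Mc$ is convex, weakly compact, and stable under conditioning and concatenation. Under every $\Q\in\Mc$, each $Y^i$ is a standard Brownian motion. For $C\in\Gamma$, we write $\Q^C$ for the law of the Brownian motion with covariance $C$.

Fix $\delta=T/N$, where $N$ is a positive integer. Let $Y^{(k)}_u=Y_{k\delta+u}-Y_{k\delta}$, $0\le u\le\delta$, be the path in period $k=0,\dots,N-1$. The set of priors $\Pc_\delta$ consists of the laws $\P$ such that:

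\medskip
\noindent\textbf{(NA)} $\P$ is equivalent to some $\Q\in\Mc$.

\smallskip
\noindent\textbf{(LL)} For all $k$ and $i$, conditionally on $\Fc_{k\delta}$, the $i$-th coordinate of $Y^{(k)}$ is a Brownian motion with drift $\beta_i$.

\medskip
Thus each asset, observed alone, follows its Black-Scholes model. When the volatilities are known, the priors of \cite{ip} belong to every $\Pc_\delta$, by Girsanov's theorem. Conversely, $Y_t-\beta t$ is a martingale under any law that belongs to every $\Pc_\delta$. At the other extreme, $\Pc_T$ is the set of all couplings of the marginal laws that satisfy (NA).

\medskip
\noindent\textbf{Example (Epps effect).} Take $C\in\Gamma$ and any positive definite correlation matrix $C'$. Draw the returns $Y^{(k)}_\delta$ independently from the Gaussian law with mean $\beta\delta$ and covariance $\delta C'$. Join them by independent Brownian bridges with covariance parameter $C$. The resulting law $\P^{C,C'}$ is equivalent to $\Q^C$ and belongs to $\Pc_\delta$. Inside a period, returns over a time $u$ have correlation $C+(u/\delta)(C'-C)$.

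\begin{Remark}\label{sliding}
One may dispense with the grid. Let $\tilde\Pc_\delta$ be the set of laws satisfying (NA) under which each $Y^i$ is a Brownian motion with drift $\beta_i$ whose increments after $t+\delta$ are independent of $\Fc_t$, for every $t$. Then $\Pc_\delta\subset\tilde\Pc_\delta$, so every upper bound on performance under $\Pc_\delta$ applies to $\tilde\Pc_\delta$. The strategy of Section 5 is built for the larger family.
\end{Remark}

A strategy $\alpha\in\Ac$ is a progressively measurable process with $\sup_{\Q\in\Mc}\E_\Q\int_0^T|\alpha_t|^2dt<\infty$. Here $\alpha^i$ is $\sigma_i$ times the amount held in asset $i$, and wealth is $X^\alpha_t=x_0+\int_0^t\alpha_u\trans dY_u$. For $\lambda>0$, the \emph{robust mean-variance problem} is
\begin{equation}\label{MV}
V_0=\inf_{\alpha\in\Ac}\sup_{\P\in\Pc_\delta}J(\alpha,\P),\qquad J(\alpha,\P)=\lambda\Var_\P(X_T^\alpha)-\E_\P[X_T^\alpha],
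\end{equation}
with $J=+\infty$ if $X_T^\alpha\notin L^2(\P)$. The Sharpe ratio is $\Sc_\P(\alpha)=(\E_\P[X_T^\alpha]-x_0)/\sqrt{\Var_\P(X_T^\alpha)}$. We set it to zero if $X_T^\alpha$ is constant or not in $L^2(\P)$.

Without lead-lag, the solution of \cite{ip} is described by
\[
R^*=\min_{C\in\Gamma}\beta\trans C^{-1}\beta=\beta\trans(C^*)^{-1}\beta,\qquad w^*=(C^*)^{-1}\beta.
\]
We call $\|w^*\|_1=\sum_i|w_i^*|$ the gross exposure of the Markowitz portfolio. The premium under a gross exposure constraint $K>0$ is
\begin{equation}\label{RK}
R(K)=\max_{\|w\|_1\le K}\big\{2w\trans\beta-q(w)\big\},\qquad q(w)=\max_{C\in\Gamma}w\trans Cw.
\end{equation}
The first-order condition for $C^*$ gives $q(w^*)=R^*$. Hence
\begin{equation}\label{shrink}
(2t-t^2)R^*\le R(K)\le R^*,\qquad t=\min(1,K/\|w^*\|_1).
\end{equation}
Portfolios with one asset show that $\bar\beta^2\le R^*$. A maximizer in \eqref{RK} cannot be improved by shrinking it, so it satisfies $q(w)\le w\trans\beta$. Shrinking preserves this inequality. Therefore, for each $r\in(0,R(K)]$ there is a $w$ with
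\begin{equation}\label{goodw}
\|w\|_1\le K,\qquad 2w\trans\beta-q(w)=r,\qquad q(w)\le w\trans\beta\le r.
\end{equation}

\section{Optimal transport approach}

We first work on one period $[0,\delta]$, and write $\Mc_1$ for the corresponding set of martingale laws. The expectation of a function of a single path $Y^i$ is the same under all $\Q\in\Mc_1$, and is denoted by $\E$. Conditioning on $Y^i$ means conditioning on this whole path. The prescribed marginal laws have densities
\[
L_i=\exp(\beta_iY^i_\delta-\beta_i^2\delta/2),\qquad\text{and}\quad\E[1/L_i]=e^{\beta_i^2\delta}.
\]
Let $\Phi$ be the set of families $\varphi=(\varphi_1,\dots,\varphi_d)$, where $\varphi_i\ge0$ is a Borel function of $Y^i$, such that $\pi(\varphi):=\sum_i\E[L_i\varphi_i]<\infty$. Define
\begin{equation}\label{Lambda}
Z_\varphi=\Big(\sum_i\varphi_i\Big)^{1/2},\qquad g(\varphi,\Q)=2\E_\Q[Z_\varphi]-\pi(\varphi),\qquad\Lambda=\sup_{\varphi\in\Phi}\inf_{\Q\in\Mc_1}g(\varphi,\Q).
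\end{equation}
The point of this definition is that $Z_\varphi$ has second moment $\pi(\varphi)$ under every coupling of the marginals. The \emph{robust risk premium} is
\[
R_\delta=\delta^{-1}\log\Lambda.
\]
Taking $\varphi_i=L_i^{-2}$ for one index, and zero for the others, gives $R_\delta\ge\bar\beta^2>0$. Upper bounds come from the next lemma.

\begin{Lemma}\label{weak}
Let $\Q\in\Mc_1$, and let $h>0$ satisfy $\E_\Q[1/h]<\infty$ and $\E_\Q[h\,|\,Y^i]\le L_i$ for all $i$. Then, for all $\varphi\in\Phi$,
\[
g(\varphi,\Q)\le\E_\Q[1/h]-\E_\Q\big[h(Z_\varphi-1/h)^2\big].
\]
In particular $\Lambda\le\E_\Q[1/h]$.
\end{Lemma}

\begin{proof}
We have $\E_\Q[hZ_\varphi^2]\le\pi(\varphi)$ and $2Z_\varphi-hZ_\varphi^2=1/h-h(Z_\varphi-1/h)^2$.
\end{proof}

\begin{Proposition}\label{saddle}
There are $\hat\varphi\in\Phi$ and $\hat\Q\in\Mc_1$ such that $Z=Z_{\hat\varphi}$ is positive $\hat\Q$-a.s. and
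\begin{gather}
\pi(\hat\varphi)=\E_{\hat\Q}[Z]=\min_{\Q\in\Mc_1}\E_\Q[Z]=\Lambda,\label{norm}\\
\E_{\hat\Q}\Big[\Big(\sum_j\hat\varphi_j\Big)^{-1/2}\,\Big|\,Y^i\Big]=L_i,\qquad i=1,\dots,d.\label{system}
\end{gather}
Moreover $\hat\varphi_i\le L_i^{-2}$. If $\Gamma$ is a singleton, $\hat\varphi_i$ can be chosen as a function of $Y^i_\delta$.
\end{Proposition}

\begin{proof}
\emph{Step 1: minimax.} By the Cauchy-Schwarz inequality, for $A\in\sigma(Y^i)$,
\begin{equation}\label{UI}
\E[\sqrt{\varphi_i}\,\one_A]\le\pi(\varphi)^{1/2}\,\E[\one_A/L_i]^{1/2}.
\end{equation}
We also have
\begin{equation}\label{lip}
|Z_\varphi-Z_{\varphi'}|\le\sum_i\big|\sqrt{\varphi_i}-\sqrt{\varphi_i'}\big|.
\end{equation}
Approximating each $\sqrt{\varphi_i}$ in $L^1$ by bounded continuous functions, we see that $g(\varphi,\cdot)$ is weakly continuous on $\Mc_1$. It is affine, and $g(\cdot,\Q)$ is concave. The minimax theorem \cite{fan53} gives $\hat\Q\in\Mc_1$ with $\sup_\varphi g(\varphi,\hat\Q)=\Lambda$.

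\emph{Step 2: a maximizer.} By \eqref{UI}, $g(\varphi,\Q)\le c\,\pi(\varphi)^{1/2}-\pi(\varphi)$ for a constant $c$. So $\Lambda$ is finite, and $\pi$ is bounded along a maximizing sequence for \eqref{Lambda}. By Koml\'os' theorem \cite{kom67}, the Ces\`aro means of a subsequence converge Wiener-a.s., in each coordinate, to some $\hat\varphi$. By concavity, these means still form a maximizing sequence. Their square roots are uniformly integrable by \eqref{UI}. Now \eqref{lip} and Fatou's lemma show that $\hat\varphi$ is a maximizer.

If $\Gamma=\{C\}$, replace $\hat\varphi_i$ by $\E[\hat\varphi_i|Y^i_\delta]$. This equals $\E_{\Q^C}[\hat\varphi_i|Y_\delta]$, because the bridge of $Y^i$ is independent of $Y_\delta$. The replacement leaves $\pi$ unchanged and, by Jensen's inequality, gives another maximizer.

\emph{Step 3: first-order conditions.} The pair $(\hat\varphi,\hat\Q)$ is a saddle point of $g$. The function $t\mapsto g(t\hat\varphi,\hat\Q)$ is maximal at $t=1$, which gives \eqref{norm}. Next add $\eps\psi$ to $\hat\varphi_i$, where $\psi\ge0$ is a bounded function of $Y^i$. As $\eps\downarrow0$, monotone convergence of the difference quotients gives $\E_{\hat\Q}[\psi/Z]\le\E[L_i\psi]$. Hence $Z>0$ $\hat\Q$-a.s., and
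\[
r_i:=L_i-\E_{\hat\Q}[1/Z\,|\,Y^i]\ge0.
\]
Since $\sum_i\E[r_i\hat\varphi_i]=\pi(\hat\varphi)-\E_{\hat\Q}[Z]=0$, we have $\hat\varphi_i=0$ on $\{r_i>0\}$.

All the $r_i$ have the same mean, $1-\E_{\hat\Q}[1/Z]$. If this mean were positive, Lemma \ref{rect} would give $\hat\Q(r_1>0,\dots,r_d>0)>0$. On that event $Z=0$, a contradiction. This proves \eqref{system}. Finally $1/Z\le\hat\varphi_i^{-1/2}$, so \eqref{system} implies $\hat\varphi_i\le L_i^{-2}$.
\end{proof}

\begin{Remark}
Lemma \ref{weak} and Proposition \ref{saddle} show that $\Lambda$ is the minimum of $\E_\P[(d\Q/d\P)^2]$ over $\Q\in\Mc_1$ and over the couplings $\P\sim\Q$ of the marginal laws. For fixed $\Q$, this is a transport problem with a divergence penalty, and \eqref{system} is its Schr\"odinger system; compare \cite{dmg20}. Although $\Mc_1$ is in general not dominated, each $\varphi_i$ lives on a single Wiener space. This is what makes Step 2 possible.
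\end{Remark}

We return to the horizon $T$. Let $\hat\P$ be the law under which the $Y^{(k)}$ are independent with law $Z^{-1}\cdot\hat\Q$. By \eqref{system}, $\hat\P\in\Pc_\delta$. Put
\[
D=\Lambda^{-N}\prod_{k=0}^{N-1}Z(Y^{(k)}).
\]

\begin{Theorem}\label{thmMV}
There is $H\in\Ac$ whose gain $G=\int_0^TH_t\trans dY_t$ satisfies $0\le1-G\le D$ under every prior. The strategy $\hat\alpha=\frac{1}{2\lambda}e^{R_\delta T}H$ and the prior $\hat\P$ form a saddle point for \eqref{MV}, and
\[
V_0=-x_0-\frac{e^{R_\delta T}-1}{4\lambda},\qquad
\max_{\alpha\in\Ac}\inf_{\P\in\Pc_\delta}\Sc_\P(\alpha)=\inf_{\P\in\Pc_\delta}\Sc_\P(\hat\alpha)=\sqrt{e^{R_\delta T}-1}.
\]
\end{Theorem}

\begin{proof}
By \eqref{norm} and successive conditioning, $\min_{\Q\in\Mc}\E_\Q[D]=1$. Each $\sqrt{\hat\varphi_i}\le1/L_i$ can be approximated in $L^{3N}$ by nonnegative bounded Lipschitz cylinder functions of $Y^i$. By \eqref{lip} and H\"older's inequality, $-D$ then satisfies the hypothesis of Lemma \ref{hedge}. That lemma gives a gain process $I$ with $1-I_T\le D$, a.s. under every $\Q\in\Mc$, hence under every prior. Stop trading when $I$ reaches $1$. This defines $H$, and $0\le1-G\le D$.

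Put $z=\Lambda^{-N}=e^{-R_\delta T}<1$, and let $\P\in\Pc_\delta$. By (LL), $\E_\P[Z(Y^{(k)})^2|\Fc_{k\delta}]=\pi(\hat\varphi)=\Lambda$. Hence $\E_\P[D^2]=z$. With $u=\E_\P[1-G]$, we obtain
\begin{equation}\label{mom}
0\le u\le\sqrt z,\qquad\Var_\P(G)\le z-u^2.
\end{equation}
For $c=1/(2\lambda z)$, maximizing over $u$ gives
\[
J(\hat\alpha,\P)\le\lambda c^2(z-u^2)-x_0-c(1-u)\le-x_0-\frac{1/z-1}{4\lambda}.
\]
The gain $G$ is not constant, since its mean is positive under $\P$ and zero under an equivalent law. The identity
\begin{equation}\label{ident}
(1-u)^2-(1/z-1)(z-u^2)=(u-z)^2/z
\end{equation}
now gives $\Sc_\P(\hat\alpha)\ge\sqrt{1/z-1}$.

Conversely, the law $\hat\Q^{\otimes N}\in\Mc$ has density $D/z$ with respect to $\hat\P$, and this density has variance $1/z-1$. For $\alpha\in\Ac$ with $X^\alpha_T\in L^2(\hat\P)$, we obtain the Hansen-Jagannathan bound \cite{hj91}:
\begin{equation}\label{HJ}
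\E_{\hat\P}[X_T^\alpha]-x_0=-\Cov_{\hat\P}(X_T^\alpha,D/z)\le\sqrt{1/z-1}\,\sqrt{\Var_{\hat\P}(X^\alpha_T)}.
\end{equation}
Thus $\Sc_{\hat\P}(\alpha)\le\sqrt{1/z-1}$ and $J(\alpha,\hat\P)\ge-x_0-(1/z-1)/(4\lambda)$ for every $\alpha\in\Ac$.
\end{proof}

The value has the same form as in \cite{ip}. The premium, however, is different whenever the Markowitz portfolio is diversified.

\begin{Proposition}\label{strict}
We have
\[
\bar\beta^2\le R_\delta\le\min\Big(R^*,\ \bar\beta^2+\frac{\log d}\delta\Big).
\]
Moreover $R_\delta=R^*$ if and only if $w^*$ has exactly one nonzero coordinate.
\end{Proposition}

\begin{proof}
Lemma \ref{weak} with $h=\min_iL_i$ gives $\Lambda\le\sum_ie^{\beta_i^2\delta}$. With $\Q=\Q^{C^*}$ and $h=\exp((w^*)\trans Y_\delta-R^*\delta/2)$, it gives $R_\delta\le R^*$. If only $w^*_i$ is nonzero, then $w_i^*=\beta_i$ and $R^*=\beta_i^2$, so $R_\delta=R^*$.

Suppose now that $R_\delta=R^*$, and work under $\Q^{C^*}$ with the second choice of $h$. Lemma \ref{weak} forces $\sum_i\hat\varphi_i=h^{-2}$. Let $V=(C^*)^{-1}Y_\delta$, and fix $j\ne k$. The Gaussian variable $V_j$ is independent of $Y^i$ when $i\neq j$. So, for each $i$, at least one of $V_j,V_k$ has conditional mean zero given $Y^i$. Their conditional covariance is deterministic. Hence $\E_{\Q^{C^*}}[V_jV_k|Y^i]$ is constant, and
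\[
0=\sum_i\Cov(V_jV_k,\hat\varphi_i)=\Cov(V_jV_k,h^{-2})=4\delta^2w_j^*w_k^*\,\E_{\Q^{C^*}}[h^{-2}].
\]
The last equality holds because tilting by $h^{-2}$ shifts $V$ by $-2\delta w^*$.
\end{proof}

\section{Explicit bounds}

We now compare $R_\delta$ with the finite-dimensional problem \eqref{RK}. Define
\[
K^-_\delta=\frac1{\sqrt{8\delta\log(1/\delta)}}\quad(\delta<1),\qquad K^+_\delta=\bar\beta+\sqrt{\frac{\log d}{2\delta}}.
\]
In this section $\xi_i=Y^i_\delta/\sqrt\delta$, and $\xi$ is a standard normal variable with distribution function $\Nc$. We shall use
\begin{equation}\label{taylor}
2\sqrt{1+x}\ge2+x-\tfrac14x^2-\tfrac34|x|^3,\qquad x\ge-1.
\end{equation}
For $x\ge0$ this follows from Taylor's formula. For $x<0$, the remaining terms of the binomial series have the form $-c_n|x|^n$, $n\ge3$, with $c_n>0$ and $\sum c_n=3/4$.

\begin{Theorem}\label{thmK}
\
\begin{itemize}
\item[(a)] In every market and for every $\delta$, we have $R_\delta\le R(K_\delta^+)$.
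\item[(b)] For each $M>0$ there is a constant $c_M$, depending only on $M$, such that if $\bar\beta\le M$ and $\delta\le1/2$, then
\[
R_\delta\ge\min\big(R(K_\delta^-),M\big)-\frac{c_M}{\sqrt{\log(1/\delta)}}.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Fix $C\in\Gamma$ and $\tilde\beta\in\R^d$. Put $r=\tilde\beta\trans C^{-1}\tilde\beta$, $e_i=\tilde\beta_i-\beta_i$ and $\bar e=\max_i|e_i|$. Under $\Q^C$, the density $\tilde L=\exp(\tilde\beta\trans C^{-1}Y_\delta-r\delta/2)$ has conditional expectation $\tilde L_i=\exp(\tilde\beta_iY^i_\delta-\tilde\beta_i^2\delta/2)$ given $Y^i$. Therefore
\[
h=\tilde L\,\min_i(L_i/\tilde L_i)
\]
satisfies $\E_{\Q^C}[h|Y^i]\le L_i$. Tilting by $1/\tilde L$ shifts $Y_\delta$ by $-\tilde\beta\delta$. Lemma \ref{weak} then gives
\[
\Lambda\le e^{r\delta}\,\E_{\Q^C}\Big[\max_i\exp\big(e_i\sqrt\delta\,\xi_i-2e_i\beta_i\delta-\tfrac32e_i^2\delta\big)\Big].
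\]
For $p\ge3$, bound the maximum by the $\ell^p$ norm and apply Jensen's inequality:
\[
\log\Lambda\le r\delta+\frac{\log d}p+\frac{p-3}2\,\bar e^2\delta+2\bar e\bar\beta\delta.
\]
The choice $p=3+\sqrt{2\log d/\delta}/\bar e$ (or $p\to\infty$ if $\bar e=0$) gives $R_\delta\le r+2K_\delta^+\bar e$. Hence
\[
R_\delta\le\inf_{C,\tilde\beta}\ \max_{\|w\|_1\le K^+_\delta}\big\{\tilde\beta\trans C^{-1}\tilde\beta+2w\trans(\beta-\tilde\beta)\big\}.
\]
The expression in braces is affine in $w$ and jointly convex in $(C,\tilde\beta)$. We may thus exchange the infimum and the maximum. For fixed $w$, the infimum is $2w\trans\beta-q(w)$, which proves (a).

(b) The implied constants depend only on $M$. Let $a=\sqrt{2\log(1/\delta)}$, so that $e^{-a^2/2}=\delta$ and $2a\sqrt\delta K^-_\delta=1$. Take $w$ as in \eqref{goodw}, with $K=K^-_\delta$ and $r=\min(R(K_\delta^-),M)$. Let $\chi$ be the projection onto $[-a,a]$, and put
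\[
x=-2\sqrt\delta\sum_iw_i\chi(\xi_i).
\]
The supremum norms of the summands add up to at most one. So $|x|\le1$, and $1+x=\sum_i\varphi_i$ for some $\varphi\in\Phi$.

For $|s|\le M\sqrt\delta$, integrating the derivative in $s$ gives
\[
|\E\chi(\xi+s)-s|\le|s|\,\mathrm{Prob}(|\xi|>a-|s|)\le2|s|\,\delta e^{a|s|}=O(\delta^{3/2}).
\]
Since $\sqrt\delta\|w\|_1\le1$, it follows that
\[
\pi(\varphi)=1-2\sqrt\delta\sum_iw_i\E\chi(\xi+\beta_i\sqrt\delta)=1-2\delta w\trans\beta+O(\delta^{3/2}).
\]

Let $\Q\in\Mc_1$. Then $\E_\Q[x]=0$. Write $x=x'+x''$ with $x'=-2w\trans Y_\delta$. The martingale $w\trans Y$ has quadratic variation at most $q(w)\delta$. Hence $\E_\Q|x'|^2\le4\delta q(w)$ and $\E_\Q|x'|^3=O(\delta^{3/2})$. Also
\[
\|x''\|_{L^2(\Q)}\le2\sqrt\delta\,\|w\|_1\,\|(|\xi|-a)_+\|_2\le e^{-a^2/4}/a=\sqrt\delta/a.
\]
As $|x|\le1$, we have $|x|^3\le8|x'|^3+4|x''|^2$. Therefore $\E_\Q[x^2]\le4\delta q(w)+O(\delta/a)$ and $\E_\Q|x|^3=O(\delta/a)$. By \eqref{taylor},
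\[
g(\varphi,\Q)\ge1+\delta r-O(\delta/a)
\]
uniformly in $\Q$. Since $\Lambda\ge1$, taking logarithms proves (b).
\end{proof}

\begin{Corollary}\label{threshold}
Let $\delta_n\to0$ and $K_n>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $R^*-R_{\delta_n}\to0$ along every sequence of markets with $R^*$ bounded and $\|w^*\|_1\le K_n$.
\item[(ii)] $\limsup_n8K_n^2\delta_n\log(1/\delta_n)\le1$.
\end{itemize}
\end{Corollary}

\begin{proof}
Theorem \ref{thmK}(b) and \eqref{shrink} show that (ii) implies (i). If (ii) fails, there is $t\in(0,1)$ with $K_n\ge K^-_{\delta_n}/t$ along a subsequence. The markets of Proposition \ref{three} below, with $\|w^*\|_1=K^-_{\delta_n}/t$, then contradict (i).
\end{proof}

\begin{Remark}[Financial interpretation]
No portfolio constraint was imposed in \eqref{MV}. The bound on gross exposure arises because a squared shortfall is nonnegative. If it is a sum of one term per asset, it must stay nonnegative when all the positions move favourably in the same period. On the dual side, the proof of (a) uses the familiar link between $\ell^1$ penalties and boxes of drifts \cite{guw07}. Here the drifts are known, and the box is created by dependence alone.
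\end{Remark}

\subsection{Example 1: three nearly collinear assets}

This is a stylized index arbitrage. Let $d=3$ and $\eps\in(0,1]$. Let $\Gamma=\{C\}$, where all off-diagonal entries of $C$ equal $\rho=(\eps^2-3)/6$, and let $\beta_i=\eps/3$. Then
\[
w^*=\eps^{-1}(1,1,1),\qquad R^*=1,\qquad\|w^*\|_1=3/\eps.
\]

\begin{Proposition}\label{three}
If $\delta\to0$ and $K_\delta^-/\|w^*\|_1\to t\in[0,1]$, then $R_\delta\to2t-t^2$. Hence $K^-_\delta$ cannot be multiplied by a constant larger than one in Theorem \ref{thmK}.
\end{Proposition}

\begin{proof}
The lower bound follows from Theorem \ref{thmK}(b) and \eqref{shrink}. For the upper bound, we work under $\Q^C$. Let $a=\sqrt{2\log(1/\delta)}$ and $s=\eps\sqrt\delta/3$. The hypothesis gives $s=O(a\delta)$.

By Proposition \ref{saddle}, we may take $\hat\varphi_i$ to be a function of $\xi_i$ with $0\le\hat\varphi_i\le e^{-2s\xi_i+s^2}$. Each moment of $Z$ is thus bounded. Write
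\[
\hat\varphi_i=m_i-\nu_i\xi_i+\psi_i,\qquad\nu=\nu_1+\nu_2+\nu_3,
\]
where $\psi_i$ is orthogonal to $1$ and $\xi_i$, and hence to every $\xi_j$. Since $\|L_i-1-s\xi_i\|_2=O(s^2)$,
\begin{equation}\label{expand}
0\le\Lambda-1=s\nu-\|Z-1\|_2^2+O(s^2).
\end{equation}
In particular $\|Z-1\|_2^2=O(s)$. The variable $Z$ is bounded by a constant on $\{\max_i|\xi_i|\le1/s\}$, and the complement has probability $O(s^2)$. So $\|Z^2-1\|_2^2=O(s)$ as well, and $\sum_im_i\to1$.

\emph{A bound on $\nu$.} Expansion in Hermite polynomials gives $|\E[\psi_i\psi_j]|\le\rho^2\|\psi_i\|_2\|\psi_j\|_2$ for $i\ne j$. As $\rho^2\le1/4$,
\[
\sum_i\|\psi_i\|_2^2\le2\Big\|\sum_i\psi_i\Big\|_2^2\le2\|Z^2-1\|_2^2=O(s).
\]
Because $\hat\varphi_i\ge0$, we have $\psi_i\ge\nu_i\xi_i-m_i$, and so
\begin{equation}\label{tail}
\E\big[(|\nu_i|\xi-m_i)_+^2\big]=O(a\delta).
\end{equation}
Suppose that $a|\nu_i|\ge m_i+2\gamma$ along a subsequence, for some $\gamma\in(0,1)$. Eventually $m_i\le2$, and then $|\nu_i|\xi-m_i\ge\gamma$ on $\{\xi\ge(1-\gamma/4)a\}$. This event has probability $\delta^{(1-\gamma/4)^2+o(1)}$, which contradicts \eqref{tail}. Thus $a|\nu|\le1+o(1)$. In other words, $u:=\nu\eps/(6\sqrt\delta)$ satisfies $|u|\le t+o(1)$.

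\emph{Conclusion.} The variable $\zeta=(\xi_1+\xi_2+\xi_3)/\eps$ is standard normal, and $\E[\xi_i\zeta]=\eps/3$. Hence
\[
-2u\sqrt\delta=\E[Z^2\zeta]=2\E[(Z-1)\zeta]+\E[(Z-1)^2\zeta].
\]
By H\"older's inequality, the last term is $O(\|Z-1\|_2^{3/2})=O(s^{3/4})=o(\sqrt\delta)$. So $\|Z-1\|_2\ge\sqrt\delta(|u|-o(1))$. Since $s\nu=2\delta u$, \eqref{expand} gives
\[
R_\delta\le(\Lambda-1)/\delta\le2u-u^2+o(1)\le2t-t^2+o(1).\qedhere
\]
\end{proof}

\subsection{Example 2: many uncorrelated assets}

Let $\Gamma=\{I_d\}$ and $\beta_i=\bar\beta$ for all $i$. Then $R^*=d\bar\beta^2$ and $\|w^*\|_1=d\bar\beta$. Put $s=\bar\beta\sqrt\delta$, the Sharpe ratio of one asset over one period.

\begin{Proposition}\label{many}
\
\begin{itemize}
\item[(a)] Let $s\to0$ and $ds\to\kappa\in(0,\infty)$. Put $m=1/(2\kappa)$, and let $y$ solve $\E(y-\xi)_+=m$. Then
\[
R_\delta/R^*\longrightarrow F(\kappa):=\Nc(y)+m(m-y).
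\]
\item[(b)] For fixed $\bar\beta$ and $\delta$, we have $R_\delta\sim\bar\beta\sqrt{2\log d/\delta}$ as $d\to\infty$. Hence $K_\delta^+$ cannot be multiplied by a constant smaller than one in Theorem \ref{thmK}.
\end{itemize}
\end{Proposition}

\begin{proof}
(a) Let $v=\Var((y-\xi)_+)=\Nc(y)+ym-m^2$. Take $\varphi_i=(y-\xi_i)_+/(dm)$. Then $x=\sum_i\varphi_i-1$ has mean zero, variance $v/(dm^2)$, and third absolute moment $O(d^{-3/2})$. Also $\pi(\varphi)=1-s\Nc(y)/m+O(s^2)$. By \eqref{taylor},
\[
\Lambda\ge1+\kappa s\,(2\Nc(y)-v)+o(s)=1+\kappa sF(\kappa)+o(s).
\]
For the converse, let $f_i=\exp(s\min(\xi_i,y)-s^2/2)$ and $h=(\E f_1)^{1-d}\prod_if_i$. The conditional expectation of $h$ given $Y^i$ is $f_i\le L_i$. We have $\E f_1=1-s(m-y)+O(s^2)$ and $\E[f_1]\,\E[1/f_1]=1+s^2v+O(s^3)$. Lemma \ref{weak} gives
\[
\log\Lambda\le s(m-y)+ds^2v+o(s)=\kappa sF(\kappa)+o(s).
\]
It remains to note that $\delta R^*=ds^2\sim\kappa s$.

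(b) Since $R(K)\le2\bar\beta K$, the upper bound follows from Theorem \ref{thmK}(a). For the lower bound, fix $\theta\in(0,1)$, let $a=\theta\sqrt{2\log d}$, and take
\[
\varphi_i=e^{2as}\,\frac{\one_{\{\xi_i<-a\}}}{d\,\Nc(-a)}.
\]
As $d\Nc(-a)\to\infty$, we have $e^{-2as}\sum_i\varphi_i\to1$ in $L^2$. Moreover $\pi(\varphi)=e^{2as}\Nc(-a-s)/\Nc(-a)\le e^{as}$. Thus $\Lambda\ge(1-o(1))e^{as}$, and we let $\theta\uparrow1$. The last assertion follows again from $R(K)\le2\bar\beta K$.
\end{proof}

One has $F(0+)=1$, $F(\sqrt{\pi/2})=\frac12+\frac1{2\pi}$ and $F(\infty)=0$. For small $s$, the premium therefore ceases to grow linearly when the number of assets reaches the order $1/(\bar\beta\sqrt\delta)$.

\section{Robust efficient frontier}

For a family of priors $\Pc$, the robust Markowitz problem of \cite{ip} is
\[
U_0(\vartheta)=\sup\Big\{\inf_{\P\in\Pc}\E_\P[X_T^\alpha]\ :\ \alpha\in\Ac,\ \sup_{\P\in\Pc}\Var_\P(X_T^\alpha)\le\vartheta\Big\},\qquad\vartheta>0.
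\]
By scaling, $U_0(\vartheta)=x_0+\Sc(\Pc)\sqrt\vartheta$ for some slope $\Sc(\Pc)$. Without lead-lag, the slope is $\sqrt{e^{R^*T}-1}$. The proof of this fact in \cite{ip} uses that the optimal wealth has the same mean under all priors. Theorem \ref{thmMV} does not provide this property, so we construct another strategy.

\begin{Theorem}\label{thmF}
\
\begin{itemize}
\item[(a)] In every market, $\Sc(\tilde\Pc_\delta)\le\Sc(\Pc_\delta)$ and $e^{R_\delta T/2}-1\le\Sc(\Pc_\delta)\le\sqrt{e^{R_\delta T}-1}$.
\item[(b)] Fix $T$, and let $\delta_n\to0$ and $K_n^2\delta_n\log(1/\delta_n)\to0$. Along any sequence of markets with $R(K_n)\ge r>0$,
\[
\liminf_n\Sc(\tilde\Pc_{\delta_n})\ge\sqrt{e^{rT}-1}.
\]
In particular, if $R^*$ is bounded and $\|w^*\|_1\le K_n$, then both $\Sc(\tilde\Pc_{\delta_n})$ and $\Sc(\Pc_{\delta_n})$ equal $\sqrt{e^{R^*T}-1}+o(1)$.
\item[(c)] If $\delta_n\to0$ and $K_n^2\delta_n\log(1/\delta_n)\to\infty$, there are markets with $d=3$, $R^*=1$ and $\|w^*\|_1=K_n$ for large $n$, along which both slopes tend to zero.
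\end{itemize}
\end{Theorem}

The strategy compares the variance of a portfolio at two frequencies, as does the variance ratio test \cite{lm88}, and it gains when the two differ.

Fix a mesh $\ell$ dividing $T$, and numbers $\mu,\eta>0$. Let $A_t=\int_0^t\theta_u\trans dY_u$, where $\theta$ is a deterministic step function. For $k\ell<t\le(k+1)\ell$, put $\Delta_t=A_t-A_{k\ell}$. Put also
\[
x_k=\Delta_{(k+1)\ell},\qquad\Delta_k^*=\sup_{k\ell<t\le(k+1)\ell}|\Delta_t|.
\]
By It\^o's formula, the difference between the two variances is a trading gain:
\begin{equation}\label{B}
B_t:=2\int_0^t\Delta_u\,dA_u=\sum_{j<k}x_j^2+\Delta_t^2-\langle A\rangle_t,\qquad k\ell<t\le(k+1)\ell.
\end{equation}
Define
\[
\tau=\inf\big\{t>0:\ |\Delta_t|\ge\eta\ \text{ or }\ B_t^2\ge\eta\mu(T-t)\big\}\in(0,T],\qquad\gamma_t=4B_t\Delta_t/\eta.
\]
The strategy is
\begin{equation}\label{strategy}
\alpha_t=(x_0+1-X^\alpha_t)\,(1+\gamma_t)\,\theta_t\,\one_{\{t\le\tau\}}.
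\end{equation}
It is the classical feedback rule, multiplied by $1+\gamma_t$ and stopped at $\tau$. Up to $\tau$, we have $|\gamma_t|\le4\sqrt{\eta\mu T}$.

The shortfall $D_t=x_0+1-X^\alpha_t$ is the stochastic exponential of $-\int_0^{t\wedge\tau}(1+\gamma)dA$. This integral has bounded quadratic variation, and $\int\gamma\,dA=(B^2-\langle B\rangle)/\eta$. All these processes are thus functionals of $A$ and $\langle A\rangle$, which can be defined pathwise \cite{kar95}, and $\alpha\in\Ac$.

\begin{Lemma}\label{overlay}
Let $\mu,q\in(0,M]$ and $\ell\le\eta\le1/16$. Let $\P$ satisfy (NA). Assume that $d\langle A\rangle_t\le q\,dt$ and that, for all $k$,
\begin{equation}\label{hyp}
\E_\P[x_k|\Fc_{k\ell}]=\mu\ell,\qquad\E_\P\big[(1+\Delta_k^*)\one_{\{\Delta^*_k\ge\eta\}}\,\big|\,\Fc_{k\ell}\big]\le\eta^2\ell.
\end{equation}
Then, with implied constants depending only on $M$ and $T$,
\[
\E_\P[D_T]=e^{-\mu T}+O(\sqrt\eta),\qquad\E_\P[D_T^2]\le e^{(q-2\mu)T}+O(\sqrt\eta).
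\]
\end{Lemma}

\begin{proof}
The pathwise error terms below are bounded almost surely by deterministic constants times the indicated order. We have $\langle B\rangle_\tau\le4\eta^2qT$, $B_\tau=O(\sqrt\eta)$, and $\gamma=O(\sqrt\eta)$ up to $\tau$. Hence
\begin{equation}\label{logD}
\log D_T=-A_\tau-\tfrac12\langle A\rangle_\tau-B_\tau^2/\eta+O(\sqrt\eta).
\end{equation}

Let $\bar k=\lceil\tau/\ell\rceil$, and define the martingale differences
\[
y_k=x_k\one_{\{\Delta_k^*<\eta\}}-\E_\P\big[x_k\one_{\{\Delta_k^*<\eta\}}\,\big|\,\Fc_{k\ell}\big],\qquad|y_k|\le2\eta.
\]
For $k<\bar k-1$ we have $\Delta^*_k<\eta$, so $y_k=x_k-\mu\ell+O(\eta^2\ell)$ by \eqref{hyp}. In the last interval, both $y_{\bar k-1}$ and $\Delta_\tau$ are $O(\eta)$. Summing and using \eqref{B}, we obtain
\begin{equation}\label{sums}
\sum_{k<\bar k}y_k=A_\tau-\mu\tau+O(\eta),\qquad\sum_{k<\bar k}y_k^2=\langle A\rangle_\tau+O(\sqrt\eta).
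\end{equation}

For $p\in\{1,2,4\}$, let $\Pi_p=\prod_{k<\bar k}(1-py_k)$. The event $\{k<\bar k\}=\{\tau>k\ell\}$ is known at time $k\ell$, so $\E_\P[\Pi_p]=1$. Since $|py_k|\le1/2$, expanding the logarithm and using \eqref{sums} gives
\[
\log\Pi_p=-p(A_\tau-\mu\tau)-\tfrac12p^2\langle A\rangle_\tau+O(\sqrt\eta).
\]
Comparing $\Pi_1^p$ with $\Pi_p$, we deduce that
\begin{equation}\label{Pi}
\E_\P[\Pi_1^p]\le\exp\big(\tfrac12p(p-1)qT+O(\sqrt\eta)\big).
\end{equation}
By \eqref{logD}, we also have
\[
D_T=\Pi_1\exp\big(-\mu\tau-B_\tau^2/\eta+O(\sqrt\eta)\big).
\]

The quantity $\mu\tau+B_\tau^2/\eta$ lies in $[0,\mu T]$. It equals $\mu T$ outside the event $\{\max_k\Delta_k^*\ge\eta\}$, whose probability is at most $T\eta^2$ by \eqref{hyp}. H\"older's inequality and \eqref{Pi} with $p=4$ give
\[
\|D_T-e^{-\mu T}\Pi_1\|_{L^2(\P)}=O(\sqrt\eta).
\]
We conclude with $\E_\P[\Pi_1]=1$ and \eqref{Pi} for $p=2$.
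\end{proof}

\begin{proof}[Proof of Theorem \ref{thmF}]
Part (a) follows from Remark \ref{sliding}, \eqref{mom} and \eqref{HJ}. Part (c) follows from (a) and Proposition \ref{three} with $t=0$.

We prove (b), omitting the index $n$. We may assume $K\ge1$. Choose $w$ as in \eqref{goodw}. Choose meshes $\ell\to0$ dividing $T$ such that $\ell/\delta\to\infty$ and $K^2\ell\log(1/\ell)\to0$. Let $\theta=0$ on $(k\ell,k\ell+\delta]$ and $\theta=w$ on $(k\ell+\delta,(k+1)\ell]$. Put
\[
\mu=(1-\delta/\ell)\,w\trans\beta,\qquad q=q(w),\qquad p=3\log(1/\ell),\qquad\eta=3eK\sqrt{p\ell}.
\]
Then $\eta\to0$, and $2\ell\le\eta^2$ for large $n$.

Let $\P\in\tilde\Pc_\delta$. Given $\Fc_{k\ell}$, each $Y^i$ evolves after $k\ell+\delta$ as a Brownian motion with drift $\beta_i$. This gives the first condition in \eqref{hyp}. By the inequalities of Minkowski and Doob, for large $n$,
\[
\E_\P[(\Delta_k^*)^p|\Fc_{k\ell}]^{1/p}\le r\ell+2K\sqrt{p\ell}\le\eta/e.
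\]
The second expectation in \eqref{hyp} is thus at most $2\E_\P[(\Delta_k^*/\eta)^p|\Fc_{k\ell}]\le2\ell^3\le\eta^2\ell$.

Lemma \ref{overlay} applies with $M=r$. Put $z=e^{-rT}$ and $u=e^{-Tw\trans\beta}\le\sqrt z<1$. Uniformly in $\P\in\tilde\Pc_\delta$, the strategy \eqref{strategy} satisfies
\[
\E_\P[X_T^\alpha]-x_0=1-u+o(1),\qquad\Var_\P(X_T^\alpha)\le z-u^2+o(1).
\]
By \eqref{ident}, $\liminf\Sc(\tilde\Pc_\delta)\ge\sqrt{1/z-1}$.

For the last assertion of (b), pass to a subsequence along which $R^*$ converges. Apply what precedes to each positive $r$ below the limit, and use (a) together with $R_\delta\le R^*$.
\end{proof}

\section{Robust Sharpe ratio vs misspecified dependence}

Consider an investor who ignores lead-lag and follows a linear feedback rule
\begin{equation}\label{linear}
\alpha_t=(c-X_t^\alpha)\,w,\qquad c>x_0,\quad w\in\R^d\setminus\{0\}.
\end{equation}
This class contains the efficient strategies of every Black-Scholes model \cite{zholi00}. For $w=w^*$, it gives the robust strategies of \cite{ip}.

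\begin{Proposition}\label{fragile}
For every $\delta$ and every rule \eqref{linear},
\[
\inf_{\P\in\Pc_\delta}\Sc_\P(\alpha)\le\sqrt{e^{\bar\beta^2T}-1}.
\]
If $w=w^*$ and $\|w^*\|_1^2>3R^*$, then $\E_\P[X_T^\alpha]<x_0$ for some $\P\in\Pc_\delta$.
\end{Proposition}

\begin{proof}
Under the prior $\P^{C,C'}$ of Section 2,
\[
c-X_T^\alpha=(c-x_0)\exp\big(-w\trans Y_T-\tfrac12w\trans Cw\,T\big),
\]
and $w\trans Y_T$ is Gaussian with mean $Tw\trans\beta$ and variance $vT$, where $v=w\trans C'w$. The Sharpe ratio is therefore
\[
\frac{\exp\big(\big[w\trans\beta+\frac12(w\trans Cw-v)\big]T\big)-1}{\sqrt{e^{vT}-1}}.
\]
Put $K=\|w\|_1$, and choose $\varsigma\in\{-1,1\}^d$ with $\varsigma\trans w=K$. Take $C'=(1-\eps)\varsigma\varsigma\trans+\eps I_d$ and let $\eps\downarrow0$. Then $v\to K^2\ge w\trans Cw$. Since $w\trans\beta\le\bar\beta K$, the limiting Sharpe ratio is at most
\[
\frac{e^{\bar\beta KT}-1}{\sqrt{e^{K^2T}-1}}\le\sqrt{e^{\bar\beta^2T}-1},
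\]
by the Cauchy-Schwarz inequality for the exponential series. For $w=w^*$ and $C=C^*$, the exponent in the numerator tends to $(3R^*-K^2)T/2$. This proves the second assertion.
\end{proof}

In Example 2, the condition $\|w^*\|_1^2>3R^*$ holds as soon as $d\ge4$. The bounds in Proposition \ref{fragile} do not depend on $\delta$. By contrast, in any fixed market, the strategies of Theorems \ref{thmMV} and \ref{thmF} guarantee a Sharpe ratio that tends to $\sqrt{e^{R^*T}-1}$ as $\delta\to0$. These strategies rebalance within the lag, and our guarantees for them rely on the absence of trading frictions.

\appendix

\section{Appendix: Two facts on martingale laws}

The first statement is a consequence of the $G$-martingale representation theorem of \cite{stz11,son11}, in its multidimensional form. See also \cite[Theorem 4.1]{hjps14}, with zero generator. The function $G(A)=\frac12\max_{C\in\Gamma}\mathrm{tr}(AC)$ is nondegenerate, and the associated $G$-expectation equals $\sup_{\Q\in\Mc}\E_\Q$ by \cite[Remark 3.6]{dns12}.

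\begin{Lemma}\label{hedge}
Let $F$ be a limit of bounded Lipschitz functions of finitely many values of $Y$, for the norm $\sup_{\Q\in\Mc}\|\cdot\|_{L^3(\Q)}$. There exist $\alpha\in\Ac$ and a progressively measurable process $I$ such that, almost surely under every $\Q\in\Mc$,
\[
I=\int_0^\cdot\alpha_t\trans dY_t\qquad\text{and}\qquad\sup_{\Q'\in\Mc}\E_{\Q'}[F]+I_T\ge F.
\]
\end{Lemma}

The second is a version of Borell's reverse hypercontractive inequality \cite{bor82} for adapted correlations. The proof follows Neveu's martingale method \cite{nev76}.

\begin{Lemma}\label{rect}
Let $1/p$ be the smallest eigenvalue of the matrices in $\Gamma$. For $\Q\in\Mc_1$ and events $A_i\in\sigma(Y^i)$,
\[
\Q(A_1\cap\dots\cap A_d)\ge\prod_i\Q(A_i)^p.
\]
\end{Lemma}

\begin{proof}
Fix $\eps>0$. It\^o's representation theorem for the Brownian motion $Y^i$ gives a martingale $M^i$, with values in $[\eps,1+\eps]$, such that $M^i_\delta=\eps+\one_{A_i}$ and $dM^i_t=M^i_tv^i_t\,dY^i_t$. Let $C_t=d\langle Y\rangle_t/dt$. The bounded process $W=\prod_i(M^i)^p$ has drift
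\[
\tfrac12W_t\big(p^2v_t\trans C_tv_t-p|v_t|^2\big)\ge0.
\]
So $\E_\Q[W_\delta]\ge W_0$, and we let $\eps\downarrow0$.
\end{proof}

\end{document}
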